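# Triclustering of 3-order Tensor Data with Unknown Cluster Number and Sizes: Dimension-Free Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate an arbitrary real 3-order tensor by disjoint blocks of multilinear rank at most $r$, when neither the number of blocks nor their sizes are given. We introduce a semidefinite relaxation that bounds, around each index, the dimension spanned by the nearby slices. A polynomial-time rounding gives blocks of rank at most $2r$ whose expected squared error is $O(\log 2r)$ times the optimum for rank $r$. It gives blocks of rank at most $r$ within a factor $O(r\log 2r)$. These factors do not depend on the dimensions or on the clusters, and no noise model is assumed. For $r=1$, the top eigenpairs of the slices already yield a deterministic constant-factor approximation. For fixed $r$ and independent sub-Gaussian noise, the method estimates every such $n\times n\times n$ block tensor with squared error $O(n^2)$. If the hypergraphic planted clique conjecture holds, no polynomial-time estimator improves this exponent.

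## 1 Introduction

Suppose that several variables are recorded on a population at successive dates. The records form a 3-order tensor. A tricluster is a group of subjects, a group of variables and a group of dates on which the records follow a simple common pattern. Such groups are sought in many fields; see the survey [11].

Most methods with guarantees need some knowledge of the answer. Tensor biclustering [9] takes the cluster sizes as input. Block models [19] and the approximation algorithms of [12] take the number of clusters. Tensor block-diagonalization [14] takes the block sizes. Statistical and computational thresholds are known for one planted block [15].

Andriantsiory, Ben Geloun and Lebbah [1] proposed multi-slice clustering (MSC) to remove this input. MSC compares the top eigenvectors of the slice covariance matrices. Its authors ask for clusters that are both separated from the remaining data and internally similar. Their analysis concerns one rank-one cluster in Gaussian noise. They leave open the extension to a multi-clustering with several dominant directions, and a sequel [2] combines MSC with density-based clustering.

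This leads to the following question. Given any tensor, can one efficiently find a triclustering nearly as good as the best one, knowing neither the number of clusters nor their sizes? We measure separation by the energy left outside the blocks, and internal similarity by the distance of each block to low rank. The closest results that we know concern two special cases. Charikar and Hu [4] obtain a constant factor for nonnegative matrices and rank-one blocks. Lee [13] obtains a factor $O(\log r)$ for cutting a graph into pieces of at most $r$ vertices.

In this paper, we answer the question for all real tensors and all ranks, provided that the clusters are disjoint in each mode.

- Theorem 3.1, the main result, gives a factor $O(\log 2r)$ when the rank may double, and $O(r\log 2r)$ when it may not grow. It also gives a computable lower bound on the optimum. The proof applies to matrices as well.
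- Theorem 3.2 shows that the logarithm is unavoidable for our relaxation. It also shows that, from rank two on, the residual spectra of the slices cannot bound the optimum.
- Theorem 3.3 shows that in rank one they do, through a variant of MSC with no input parameter.
- Theorems 4.1 and 4.2 determine, for fixed rank and under the hypergraphic planted clique conjecture, the exponent of the best polynomial-time denoising error.

The new ingredient is a matrix inequality that couples a metric on the indices with a relaxed projection on the slices. It extends the scalar spreading constraints of graph partitioning [7, 13] from the number of points to the dimension that they span. Relaxing a projection to $0\preceq P\preceq I$ is classical [16]. The random partition is that of Calinescu, Karloff and Rabani [3], applied to a net as in [10].

Section 2 states the problem, and section 3 presents the methods and their guarantees. Section 4 treats noisy data and compares with earlier work. Section 5 concludes. The proofs are in the supplementary material that follows the references.

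## 2 Problem formulation

**Notation –** Let $\mathcal T\in\mathbb R^{m_1\times m_2\times m_3}$. We regard the index sets $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of the three modes as disjoint, and $\mathcal I$ is their union. An *entry* is a triple $e=(i,j,k)$. Fixing an index $x\in\mathcal I$ gives the matrix slice $T_x$. The unfolding $T_{(\ell)}$ has the vectorized mode-$\ell$ slices as rows, so its columns are the mode-$\ell$ fibers.

We write $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean or operator norm. If $M$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, then $\operatorname{tail}_r(M)=\sum_{s>r}\sigma_s^2$. If $M$ is symmetric, $M_+$ is obtained by replacing its negative eigenvalues by zero. The letter $C$ denotes absolute constants.

**Definition 2.1 (Triclustering of rank $r$).** The *box* of a set $B\subset\mathcal I$ is $(B\cap\mathcal I_1)\times(B\cap\mathcal I_2)\times(B\cap\mathcal I_3)$. A tensor $\mathcal S$ belongs to $\mathcal B_r$ if there are pairwise disjoint sets $B\subset\mathcal I$, called clusters, such that:

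- $\mathcal S$ vanishes outside their boxes;
- on each box, the three unfoldings of $\mathcal S$ have rank at most $r$.

The number of clusters and their sizes are unrestricted, and an index may belong to no cluster. Put
$$\mathrm{OPT}_r(\mathcal T)=\min_{\mathcal S\in\mathcal B_r}\|\mathcal T-\mathcal S\|_F^2 .$$
The signal of [1] is the case of one cluster with $r=1$. A sum of $q$ such signals with disjoint supports lies in $\mathcal B_1$ for every $q$.

## 3 Method

**A spreading constraint for slices –** Our unknowns are a pseudometric $d:\mathcal I\times\mathcal I\to[0,1]$ and, for each mode, a symmetric matrix $P_\ell$ indexed by $\mathcal I_\ell$. Ideally, $d$ is $0$ within clusters and $1$ between them, and $P_\ell$ projects onto the span of the mode-$\ell$ fibers of $\mathcal S$.

Let $\operatorname{diam}(e)$ be the largest distance between two indices of $e$, and put
$$D_{x,\ell}=\operatorname{diag}\big(d(x,y)\big)_{y\in\mathcal I_\ell}.$$
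We minimize $\Lambda=\Lambda_0+\Lambda_1+\Lambda_2+\Lambda_3$, where
$$\Lambda_0=\sum_e\mathcal T(e)^2\operatorname{diam}(e),\qquad \Lambda_\ell=\operatorname{tr}\big((I-P_\ell)\,T_{(\ell)}T_{(\ell)}^t\big)\quad(\ell=1,2,3),\tag{1}$$
subject to
$$0\preceq P_\ell\preceq I,\qquad \operatorname{tr}\,(P_\ell-D_{x,\ell})_+\le r\qquad(x\in\mathcal I,\ \ell=1,2,3).\tag{2}$$
Denote the minimum by $\Lambda_r^*$.

In the ideal case, subtracting $D_{x,\ell}$ removes from the positive part every cluster except that of $x$. What remains is a projection of rank at most $r$. The constraint is jointly convex in $P_\ell$ and $d$. When $P_\ell=I$, it reduces to the usual bound $\sum_y(1-d(x,y))\le r$ on the size of a cluster.

For an output rank $R\ge r$, set
$$\kappa=\frac{2R+1}{2R+1-2r},\qquad \rho=\frac1{16\kappa}.$$
For $j\in\mathcal I_2$, let $f_{jk}=\mathcal T(:,j,k)$ and define the local cost
$$\omega_j=\frac1\rho\sum_{e\ni j}\mathcal T(e)^2\operatorname{diam}(e)+\sum_k f_{jk}^t(I-P_1)f_{jk}.\tag{3}$$

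> **Algorithm 1 (Triclustering of rank $r$).**
> **Input:** a tensor $\mathcal T$ and integers $1\le r\le R$.
>
> 1. Compute a feasible point of (2) with nearly minimal value $\Lambda$.
> 2. Call $j\in\mathcal I_2$ *reliable* if $\omega_j<\|T_j\|_F^2/5$.
> 3. Choose a maximal set of reliable indices whose mutual distances exceed $2\rho$. Call them *centers*.
> 4. Draw $\xi$ uniformly in $[2\rho,3\rho]$ and, independently, a uniform ordering of the centers. Assign each $x\in\mathcal I$ to the first center within distance $\xi$, if there is one. This defines the clusters.
> 5. Restrict $\mathcal T$ to each box. In each mode, project this restriction onto the top $R$ left singular vectors of its unfolding.
>
> **Output:** the clusters and the sum $\hat{\mathcal S}$ of the projected blocks.

**Theorem 3.1.** *For every real tensor $\mathcal T$ and all integers $1\le r\le R$, we have $\Lambda_r^*\le4\,\mathrm{OPT}_r(\mathcal T)$. From any feasible point of value $\Lambda$, Algorithm 1 returns $\hat{\mathcal S}\in\mathcal B_R$ with*
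$$\mathbb E\|\mathcal T-\hat{\mathcal S}\|_F^2\le 256\,\kappa\,(9+\ln r)\,\Lambda .$$

*Proof.* See supplementary material, section A.

For $R=r$ we have $\kappa=2r+1$. For $R=\lfloor(1+\epsilon)r\rfloor$ we have $\kappa\le1+2/\epsilon$. This gives the following consequence.

**Corollary 3.1.** *Let $0<\epsilon\le1$. From an optimal point of the relaxation, Algorithm 1 returns blocks of rank at most $(1+\epsilon)r$ with expected error $O(\epsilon^{-1}\log2r)\,\mathrm{OPT}_r$. With $R=r$, the expected error is $O(r\log 2r)\,\mathrm{OPT}_r$.*

The next statement describes the limits of the approach. For a graph $G$, let $\operatorname{sep}_R(G)$ be the least number of edges whose removal leaves components of at most $R$ vertices.

**Theorem 3.2.** *To each graph $G$ with at least one edge, one can associate an explicit tensor $\mathcal T_G$ such that $\mathrm{OPT}_R(\mathcal T_G)=\operatorname{sep}_R(G)$ for all $R$. Moreover:*

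1. *for all $r\le R$, some tensor has $\mathrm{OPT}_R>0$ and $\mathrm{OPT}_R\ge\frac12(\log_5r)\,\Lambda_r^*$;*
2. *for all $r\ge2$, some tensor has $\mathrm{OPT}_r>0$ and $\mathrm{OPT}_r\ge\frac r2\,\Lambda^*_r$;*
3. *for all $R$, some tensor has $\mathrm{OPT}_R>0$ although all its slices have rank at most $2$.*

*Proof.* See supplementary material, section B.

By item 1, no rounding of this relaxation avoids the logarithm, whatever rank it is allowed. By item 2, a factor of order $r$ is needed when $R=r$. By item 3, keeping more eigenvectors in each slice and measuring the discarded energy cannot certify a good triclustering.

**Top eigenvectors suffice in rank one –** Put
$$\Delta=\max_{\ell}\sum_{x\in\mathcal I_\ell}\operatorname{tail}_1(T_x),\qquad \operatorname{tail}_1(T_x)=\operatorname{tr}(T_x^tT_x)-\lambda_{\max}(T_x^tT_x).$$
Let $\sigma_iu_iv_i^t$ be a best rank-one approximation of $\mathcal T(i,:,:)$, with unit vectors $u_i\in\mathbb R^{m_2}$ and $v_i\in\mathbb R^{m_3}$. Let $\bar v_j\in\mathbb R^{m_3}$ and $\bar u_k\in\mathbb R^{m_2}$ be top right singular vectors of $\mathcal T(:,j,:)$ and $\mathcal T(:,:,k)$.

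For unit vectors, write $\sin(a,b)=(1-\langle a,b\rangle^2)^{1/2}$. The *defect* of slice $i$ is $\delta_i=\alpha_i+\beta_i$, where
$$\alpha_i=\sum_ju_i(j)^2\sin^2(v_i,\bar v_j),\qquad \beta_i=\sum_kv_i(k)^2\sin^2(u_i,\bar u_k).$$
It measures the disagreement between slice $i$ and the slices that cross it.

> **Algorithm 2 (MSC ordered by defect).**
> **Input:** a tensor $\mathcal T$.
>
> 1. Visit the indices $i\in\mathcal I_1$ by increasing $\delta_i$. If an earlier pivot $p$ has $\langle u_i,u_p\rangle^2\ge\frac12$ or $\langle v_i,v_p\rangle^2\ge\frac12$, assign $i$ to one such $p$. Otherwise make $i$ a pivot, assigned to itself.
> 2. Assign each $j$ to a pivot maximizing $|\langle\bar v_j,v_p\rangle|$, and each $k$ to a pivot maximizing $|\langle\bar u_k,u_p\rangle|$.
> 3. Let $\tilde X_p$ be $u_pv_p^t$ with the rows and columns not assigned to $p$ set to zero. For $i$ assigned to $p$, let $\hat S_i$ be the orthogonal projection of $T_i$ onto $\mathbb R\tilde X_p$.
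>
> **Output:** the clusters and the tensor $\hat{\mathcal S}$ with slices $\hat S_i$.

**Theorem 3.3.** *For every real tensor, Algorithm 2 returns $\hat{\mathcal S}\in\mathcal B_1$, and*
$$\Delta\le\mathrm{OPT}_1(\mathcal T)\le\|\mathcal T-\hat{\mathcal S}\|_F^2\le272\,\Delta .$$

*Proof.* See supplementary material, section C.

**Computational complexity –** Let $n=\max_\ell m_\ell$. Once the top singular vectors of the slices are known, Algorithm 2 takes $O(n^3)$ operations.

Program (1)–(2) is a semidefinite program with $O(n^3)$ variables. Indeed, $\operatorname{tr}M_+\le r$ holds exactly when some $Y\succeq0$ satisfies $Y\succeq M$ and $\operatorname{tr}Y\le r$. The point with all distances $1/2$, $P_\ell=I/(4n)$ and $Y=I/(2n)$ is strictly feasible, with inverse polynomial margin. For rational data, the ellipsoid method therefore finds a feasible point with $\Lambda\le\Lambda_r^*+\eta$ in time polynomial in the input size and $\log(1/\eta)$. The exponent does not depend on $r$. As usual, we treat singular value decompositions as exact.

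## 4 Performance

The results of this section are theoretical; we report no numerical experiments.

### 4.1 Noisy data

Let $\mathcal T=\mathcal X+\mathcal Z$, where $\mathcal X$ is an arbitrary deterministic tensor. Assume that the entries of $\mathcal Z$ are independent and satisfy $\mathbb Ee^{t\mathcal Z(e)}\le e^{t^2/2}$ for all real $t$. This covers standard Gaussian noise and centered noise bounded by $1$.

We first replace each mode-1 slice by its best rank-$r$ approximation. (Slice-wise low-rank denoising is studied in [8].) We then apply Algorithm 1 to the result, with tolerance $\eta=1$.

**Theorem 4.1.** *Under this noise assumption, the estimator $\hat{\mathcal S}\in\mathcal B_R$ satisfies*
$$\mathbb E\|\hat{\mathcal S}-\mathcal X\|_F^2\le C\kappa\log(2r)\,\big(\mathrm{OPT}_r(\mathcal X)+r\,m_1(m_2+m_3)\big).$$

*Proof.* See supplementary material, section D.

The left side dominates the signal energy outside the returned boxes. It also dominates the total squared distance of the signal to rank $R$ inside them. For $\mathcal X\in\mathcal B_r$, fixed $r$ and $m_\ell=n$, both are $O(n^2)$, whatever the clusters.

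To show optimality, we use the hypergraphic planted clique conjecture (see [15]) in its tripartite form with independent membership.

**Conjecture (HPC).** *Fix $0<\eta<1/2$. Under $H_0$, an $n\times n\times n$ tensor has independent uniform $\pm1$ entries. Under $H_1$, each index is marked independently with probability $n^{-1/2-\eta}$, and the entries with three marked indices are then set to $1$. No randomized polynomial-time test has both error probabilities tending to zero.*

Let $\mathcal M_n\subset\mathcal B_1$ be the set of $n\times n\times n$ tensors that equal $1$ on the boxes of disjoint clusters and $0$ elsewhere.

**Theorem 4.2.** *Assume HPC and fix $\gamma>0$. No randomized polynomial-time estimator $\hat{\mathcal X}$ satisfies $\mathbb E\|\hat{\mathcal X}-\mathcal X\|_F^2\le n^{2-\gamma}$ for all large $n$, all $\mathcal X\in\mathcal M_n$, and all independent centered noise bounded by $1$. This holds even if $\hat{\mathcal X}$ may be an arbitrary tensor.*

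*Proof.* See supplementary material, section D.

Since $|\mathcal M_n|\le(n+1)^{3n}$, exhaustive least squares has error $O(n\log n)$ on this class. The barrier at $n^2$ is therefore computational. HPC has been used for other estimation rates, for instance in [17].

### 4.2 Comparison with existing methods

| Method | Data | Input | Blocks | Guarantee |
|---|---|---|---|---|
| MSC [1] | rank-one signal, Gaussian noise | a precision | one, of rank one | separation with high probability |
| [12] | any tensor | number of clusters per mode | constant, on a full grid | factor of $k$-means, up to a loss depending on the order |
| [4] | nonnegative matrix | optional bound on the number | disjoint, rank one | constant factor |
| [13] | graph | $r$ | at most $r$ vertices | factor $O(\log r)$ |
| Algorithm 1 | any real tensor or matrix | $r$ | disjoint, rank at most $2r$ | factor $O(\log 2r)$ against rank $r$ |

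Lee's algorithm needs no slack in the size of the pieces, whereas our logarithmic factor needs slack in the rank. By Theorem 3.2, our problem contains his.

Algorithm 2, like the method of [4], exploits the fact that intermediate angles between slices are costly. What is specific to three modes is that the individual slices detect this cost. For a matrix, the slices are vectors and the analogue of $\Delta$ is always zero.

## 5 Conclusion and future work

Disjoint triclusters of rank $r$ can be fitted to any tensor in polynomial time, without knowing their number or sizes, and with a loss depending only on $r$. In rank one, the slice eigenpairs used by MSC are enough. In higher rank, a matrix spreading constraint takes their place. For fixed rank, the resulting denoising exponent is optimal in polynomial time under HPC.

Our constants are large and have not been optimized. We do not know whether another relaxation gives a factor $O(\log 2r)$ with no increase in rank. A nearly linear-time version of Algorithm 1 would also be useful.

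---

# Supplementary Material

## A Proof of theorem 3.1

If $M$ is symmetric and $z_1,\dots,z_N$ are orthonormal, then
$$\sum_sz_s^tMz_s\le\sum_s z_s^tM_+z_s\le\operatorname{tr}M_+ ,\tag{4}$$
with equality for the eigenvectors of positive eigenvalue. Hence $\operatorname{tr}M_+$ cannot increase when we pass to a principal submatrix or subtract a positive semidefinite matrix.

Note also that $\kappa>1$, so $\rho<1/16$.

### A.1 The relaxation is a lower bound

**Lemma A.1.** $\Lambda_r^*\le4\,\mathrm{OPT}_r(\mathcal T)$.

*Proof.* Take $\mathcal S\in\mathcal B_r$. Put $d(x,y)=0$ if $x=y$ or if $x$ and $y$ share a cluster, and $d(x,y)=1$ otherwise. Let $P_\ell$ be the orthogonal projection onto the column space of $S_{(\ell)}$.

Each fiber of $\mathcal S$ is supported in one cluster. Thus $P_\ell$ is block diagonal, with one projection of rank at most $r$ per cluster, and it vanishes on the unclustered indices. The matrix $P_\ell-D_{x,\ell}$ equals this projection on the cluster of $x$, if $x$ has one. It is negative semidefinite on the remaining indices. This proves (2).

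An entry of diameter $1$ lies in no box, so $\mathcal S$ vanishes on it. Hence $\Lambda_0\le\|\mathcal T-\mathcal S\|_F^2$. Finally, for $\ell=1,2,3$,
$$\Lambda_\ell=\|(I-P_\ell)(T_{(\ell)}-S_{(\ell)})\|_F^2\le\|\mathcal T-\mathcal S\|_F^2 .\qquad\square$$

From now on, $(d,P_1,P_2,P_3)$ is any feasible point.

### A.2 A ball contains few centers

The next lemma is what removes the dependence on the dimensions.

**Lemma A.2.** *For every $x\in\mathcal I$, at most $4r$ centers lie within distance $3\rho$ of $x$.*

*Proof.* We first show that each reliable $j$ has a unit vector $z_j\in\mathbb R^{\mathcal I_1}$, supported within distance $\rho$ of $j$, such that $z_j^tP_1z_j\ge1/2$.

Write $f_{jk}=g_k+h_k$, where $g_k$ keeps the coordinates $i$ with $d(i,j)\le\rho$. The entries appearing in $h_k$ have diameter greater than $\rho$. So $\sum_k\|h_k\|^2$ is at most the first term of (3). Since $0\preceq I-P_1\preceq I$,
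$$\sum_kg_k^t(I-P_1)g_k\le2\sum_kf_{jk}^t(I-P_1)f_{jk}+2\sum_k\|h_k\|^2\le2\omega_j<\tfrac25\|T_j\|_F^2 .$$
On the other hand,
$$\sum_k\|g_k\|^2\ge\|T_j\|_F^2-\omega_j>\tfrac45\|T_j\|_F^2 .$$
Some $k$ therefore has $g_k^t(I-P_1)g_k<\frac12\|g_k\|^2$. We take $z_j=g_k/\|g_k\|$.

Distinct centers are more than $2\rho$ apart. Their vectors $z_j$ thus have disjoint supports, and are orthonormal. If $d(x,j)\le3\rho$, then $d(x,\cdot)\le4\rho<1/4$ on the support of $z_j$. It follows that
$$z_j^t(P_1-D_{x,1})z_j\ge\tfrac14 .$$
Summing over these centers and using (4) and (2) proves the lemma. $\square$

### A.3 Little energy is left outside the boxes

Let $\mathcal T^{\rm in}$ be the restriction of $\mathcal T$ to the union of the output boxes. Put $\mathcal T^{\rm out}=\mathcal T-\mathcal T^{\rm in}$.

**Lemma A.3.** $\mathbb E\|\mathcal T^{\rm out}\|_F^2\le(9+\ln r)\,\Lambda_0/\rho+5\Lambda_1$.

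*Proof.* The entries whose mode-2 index is unreliable have total energy at most
$$5\sum_j\omega_j=5(\Lambda_0/\rho+\Lambda_1).$$

Now fix an entry $e=(i,j,k)$ with $j$ reliable. We use the argument of [3]. List the centers $c_1,\dots,c_N$ for which
$$a_s:=\min_{x\in e}d(c_s,x)\le3\rho,$$
in order of increasing $a_s$. Lemma A.2 gives $N\le12r$. By maximality of the set of centers, $j$ is within $2\rho$ of one of them. Hence $a_1\le\xi$.

Among the centers with $a_s\le\xi$, let $c_s$ be the first in the random order. If $a_s+\operatorname{diam}(e)\le\xi$, all three indices of $e$ are assigned to $c_s$. Thus $e$ can miss every box only if, for some $s$, both of the following hold:

- $\xi\in[a_s,\,a_s+\operatorname{diam}(e))$;
- $c_s$ precedes $c_1,\dots,c_{s-1}$ in the random order.

These events are independent, with probabilities at most $\operatorname{diam}(e)/\rho$ and $1/s$. The probability that $e$ misses every box is therefore at most
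$$\frac{\operatorname{diam}(e)}\rho\sum_{s\le12r}\frac1s\le(4+\ln r)\frac{\operatorname{diam}(e)}\rho .$$
Multiply by $\mathcal T(e)^2$, sum over $e$, and add the unreliable entries. $\square$

### A.4 Each box is close to rank $R$

**Lemma A.4.** *Let $B$ be an output cluster, and let $P_B$ be the principal submatrix of $P_\ell$ on $B\cap\mathcal I_\ell$. Every matrix $M$ with rows indexed by $B\cap\mathcal I_\ell$ satisfies*
$$\operatorname{tail}_R(M)\le\tfrac52\operatorname{tr}\big((I-P_B)MM^t\big).$$

*Proof.* Every index of $B$ is within $3\rho$ of its center. Constraint (2) at that center and the monotonicity noted after (4) give $\operatorname{tr}(P_B-3\rho I)_+\le r$. Put
$$Y=\frac{(P_B-3\rho I)_+}{1-3\rho}.$$
Comparing eigenvalues and using $3\rho<1/\kappa$, we obtain
$$0\preceq Y\preceq I,\qquad I-Y\preceq\frac{I-P_B}{1-3\rho},\qquad \operatorname{tr}Y\le\frac r{1-1/\kappa}=R+\frac12 .$$

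Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $MM^t$. Let $y_s$ be the diagonal entries of $Y$ in a corresponding eigenbasis. They lie in $[0,1]$ and have sum at most $R+\frac12$. Consequently
$$\operatorname{tr}\big((I-Y)MM^t\big)=\sum_s(1-y_s)\sigma_s^2\ge\tfrac12\sigma_{R+1}^2+\sum_{s>R+1}\sigma_s^2\ge\tfrac12\operatorname{tail}_R(M).$$
It remains to note that $2/(1-3\rho)\le32/13<5/2$. $\square$

### A.5 End of the proof

Let $M_{B,\ell}$ be the mode-$\ell$ unfolding of $\mathcal T$ restricted to the box of $B$. Step 5 is the truncated higher-order SVD [5], so $\hat{\mathcal S}\in\mathcal B_R$. Its three projections are orthogonal and commute. The squared error on the box is therefore at most $\sum_\ell\operatorname{tail}_R(M_{B,\ell})$.

The nonzero mode-$\ell$ fibers of $\mathcal T^{\rm in}$ are exactly the nonzero columns of the matrices $M_{B,\ell}$, padded with zeros. Lemma A.4 gives
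$$\sum_B\operatorname{tail}_R(M_{B,\ell})\le\tfrac52\big\|(I-P_\ell)^{1/2}\,T^{\rm in}_{(\ell)}\big\|_F^2\le5\Lambda_\ell+5\|\mathcal T^{\rm out}\|_F^2 .$$
The last step uses $\mathcal T^{\rm in}=\mathcal T-\mathcal T^{\rm out}$ and $I-P_\ell\preceq I$.

Summing over the three modes and adding the error outside the boxes,
$$\|\mathcal T-\hat{\mathcal S}\|_F^2\le16\|\mathcal T^{\rm out}\|_F^2+5(\Lambda_1+\Lambda_2+\Lambda_3).$$
By Lemma A.3 and $1/\rho=16\kappa$, the expectation is at most
$$256\kappa(9+\ln r)\Lambda_0+85\Lambda_1+5\Lambda_2+5\Lambda_3\le256\kappa(9+\ln r)\Lambda .$$
Together with Lemma A.1, this proves the theorem. $\square$

**Remark.** The proof applies to any order $p\ge2$, with $k$ standing for all the indices beyond the second. The factor $4$ in Lemma A.1 becomes $p+1$, the bound $12r$ becomes $4pr$, and the coefficient $16$ of $\|\mathcal T^{\rm out}\|_F^2$ becomes $5p+1$. Corollary 3.1 thus holds for every fixed order, and in particular for real matrices.

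## B Proof of theorem 3.2

Let $G=(V,E)$ and orient its edges arbitrarily. Each mode is indexed by a copy of $V$. With $W=3\sqrt{|E|}$, set
$$\mathcal T_G(v,v,v)=W,\qquad \mathcal T_G(u,v,v)=1\quad\text{for each edge }u\to v,$$
and let all other entries be zero.

A partition of $V$ into parts of size at most $R$ gives boxes with sides at most $R$. Keeping $\mathcal T_G$ on them leaves one unit of error per cut edge. Hence $\mathrm{OPT}_R\le\operatorname{sep}_R(G)\le|E|$.

Conversely, let $\mathcal S\in\mathcal B_R$ have squared error at most $|E|$. Every diagonal entry lies in a box, since $W^2>|E|$. The clusters therefore partition $V$.

Consider one part, and the submatrix of the mode-1 unfolding of $\mathcal T_G$ with rows $u$ and columns $(v,v)$ in that part. It equals $WI+A$ with $\|A\|\le\sqrt{|E|}$, so its singular values are all at least $2\sqrt{|E|}$. If the part had more than $R$ vertices, the error would be at least $4|E|$, which is excluded. Each edge between two parts contributes $1$ to the error. This proves $\mathrm{OPT}_R=\operatorname{sep}_R(G)$.

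For items 1 and 2, take $P_\ell=I$ and $d=\min(1,t\operatorname{dist}_G)$, with the three copies of a vertex at distance zero. The value is at most $t|E|$. The point is feasible if $\sum_v(1-d(u,v))\le r$ for every vertex $u$.

*Item 1.* There exist 4-regular graphs of arbitrarily large girth [6]. Take one with $N$ vertices and girth greater than $R$. Parts of size at most $R$ induce forests, so at least $N$ of the $2N$ edges are cut.

Put $L=\lfloor\log_5r\rfloor+1$ and $t=1/L$. At most $5^{L-1}\le r$ vertices have graph distance less than $L$ from a given vertex. The point is thus feasible, and $\Lambda^*_r\le2N/L$.

*Item 2.* Take the cycle on $r+1$ vertices, for which $\operatorname{sep}_r=2$. The graph distances from one vertex sum to $\lfloor(r+1)^2/4\rfloor\ge r(r+2)/4$. Let $t$ be the inverse of this sum. The point is feasible, and $\Lambda_r^*\le(r+1)t\le4/r$.

*Item 3.* Take a directed path on $R+1$ vertices. Each slice has at most two nonzero entries, and $\operatorname{sep}_R=1$. $\square$

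## C Proof of theorem 3.3

Every slice of a tensor in $\mathcal B_1$ has rank at most one, so $\Delta\le\mathrm{OPT}_1$. The clusters of Algorithm 2 are disjoint, and each output block has rank at most one. It remains to bound the error.

**The defects are small on average.** Let $\mathcal A$ have slices $\sigma_iu_iv_i^t$, so that $\|\mathcal T-\mathcal A\|_F^2\le\Delta$. Let $\Pi$ be the orthogonal projection on tensors that projects each fiber $(i,j,:)$ onto $\mathbb R\bar v_j$. Then
$$\|(I-\Pi)\mathcal T\|_F^2=\sum_j\operatorname{tail}_1(T_j)\le\Delta .$$
By the triangle inequality,
$$\sum_i\sigma_i^2\alpha_i=\|(I-\Pi)\mathcal A\|_F^2\le4\Delta .$$
The same argument applies to $\beta_i$. Hence
$$\sum_i\sigma_i^2\delta_i\le8\Delta .\tag{5}$$

**A slice is close to its pivot.** Let $i$ be assigned to $p$, so that $\delta_p\le\delta_i$. For unit vectors, $\sin(a,b)=\|aa^t-bb^t\|$, so the sine satisfies the triangle inequality. For every $j$,
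$$\sin(v_i,v_p)\le\sin(v_i,\bar v_j)+\sin(v_p,\bar v_j).$$
Multiply by $|u_i(j)u_p(j)|$, sum over $j$, and apply the Cauchy–Schwarz inequality. This gives
$$|\langle u_i,u_p\rangle|\sin(v_i,v_p)\le\sqrt{\alpha_i}+\sqrt{\alpha_p}.$$
In the same way,
$$|\langle v_i,v_p\rangle|\sin(u_i,u_p)\le\sqrt{\beta_i}+\sqrt{\beta_p}.$$

Put $a=\langle u_i,u_p\rangle^2$ and $b=\langle v_i,v_p\rangle^2$. Squaring and adding the two inequalities,
$$a(1-b)+b(1-a)\le2(\delta_i+\delta_p)\le4\delta_i .$$
One of $a,b$ is at least $1/2$, and by symmetry we may suppose that it is $a$. Then
$$1-ab=(1-b)+b(1-a)\le2a(1-b)+b(1-a)\le8\delta_i .\tag{6}$$

**Truncation changes a pivot little.** For distinct pivots $p,p'$, the lines $\mathbb Rv_p$ and $\mathbb Rv_{p'}$ form an angle greater than $\pi/4$. If $j$ is not assigned to $p$, the angle between $\mathbb R\bar v_j$ and $\mathbb Rv_p$ is therefore at least $\pi/8$. Since $\sin^2(\pi/8)>1/7$,
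$$\sum_{j\text{ not assigned to }p}u_p(j)^2\le7\alpha_p .$$
Likewise, the mass of $v_p$ on the indices not assigned to $p$ is at most $7\beta_p$. Thus
$$\|u_pv_p^t-\tilde X_p\|_F^2\le7\delta_p\le7\delta_i .\tag{7}$$

**Conclusion.** Put $\lambda=\langle u_i,u_p\rangle\langle v_i,v_p\rangle$. Then $|\lambda|\le1$ and $\|u_iv_i^t-\lambda u_pv_p^t\|_F^2=1-ab$. By (6) and (7),
$$\|u_iv_i^t-\lambda\tilde X_p\|_F\le(\sqrt8+\sqrt7)\sqrt{\delta_i}.$$
The slice $\hat S_i$ is at least as close to $T_i$ as $\sigma_i\lambda\tilde X_p$ is. Using (5),
$$\|\mathcal T-\hat{\mathcal S}\|_F\le\sqrt\Delta+(\sqrt8+\sqrt7)\sqrt{8\Delta}=(9+\sqrt{56})\sqrt\Delta .$$
Finally, $(9+\sqrt{56})^2<272$. $\square$

## D Proofs of the results on noisy data

### D.1 Proof of theorem 4.1

Let $\mathcal S\in\mathcal B_r$ attain $\mathrm{OPT}_r(\mathcal X)$. Its slices have rank at most $r$. Let $\mathcal A$ be the tensor of truncated slices. From $\|A_i-T_i\|_F\le\|S_i-T_i\|_F$ and $\operatorname{rank}(A_i-S_i)\le2r$, we get
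$$\|A_i-S_i\|_F^2\le2\langle A_i-S_i,\,T_i-S_i\rangle\le2\|A_i-S_i\|_F\big(\|X_i-S_i\|_F+\sqrt{2r}\,\|Z_i\|\big).$$
A matrix of size $m_2\times m_3$ with independent centered sub-Gaussian entries, normalized as above, satisfies $\mathbb E\|Z_i\|^2\le C(m_2+m_3)$ [18, Theorem 4.4.5]. Hence
$$\mathbb E\|\mathcal A-\mathcal S\|_F^2\le8\,\mathrm{OPT}_r(\mathcal X)+Cr\,m_1(m_2+m_3).$$

We have $\mathrm{OPT}_r(\mathcal A)\le\|\mathcal A-\mathcal S\|_F^2$. Theorem 3.1, applied conditionally on the noise, gives
$$\mathbb E\|\hat{\mathcal S}-\mathcal A\|_F^2\le C\kappa\log(2r)\big(\mathbb E\|\mathcal A-\mathcal S\|_F^2+1\big).$$
The theorem follows from $\hat{\mathcal S}-\mathcal X=(\hat{\mathcal S}-\mathcal A)+(\mathcal A-\mathcal S)+(\mathcal S-\mathcal X)$. $\square$

### D.2 Proof of theorem 4.2

Suppose that such an estimator exists. We may assume $\gamma<1$. Put
$$\eta=\frac\gamma4,\qquad \theta=n^{-1/2-\eta},\qquad L=\lfloor1/\theta\rfloor,\qquad p=\frac\theta{1+L\theta},\qquad h=np .$$
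Then $n\theta/2\le h\le n\theta$. We build a test for the HPC input $\mathcal Y$ by hiding its possible cluster among $L$ artificial ones.

**The test.**

1. Independently give each index one of the labels $1,\dots,L$, each with probability $p$, or no label with probability $1-Lp$.
2. Modify every entry of $\mathcal Y$ that has a labeled index. Set it to $1$ if its three indices carry the same label, and to a fresh uniform sign otherwise. Call the result $\mathcal T$.
3. Run the estimator on $\mathcal T$, and round its entries to $\{0,1\}$ at the threshold $1/2$.
4. In each rounded mode-1 slice $i$, let $J'_i$ and $K'_i$ be the sets of rows and of columns that contain at least $h/4$ ones.
5. Declare $H_1$ if, for some $i$, both sets have size at least $h/4$ and $\mathcal Y$ has average at least $1/2$ on $\{i\}\times J_i'\times K_i'$.

**Under $H_0$.** If $a,b\ge h/4$, then $ab\ge h(a+b)/8$. By Hoeffding's inequality and a union bound over all slices and all row and column sets, the probability of declaring $H_1$ is at most
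$$\sum_{a,b\ge h/4}n^{1+a+b}e^{-ab/8}\le n\sum_{a,b\ge h/4}\big(ne^{-h/64}\big)^{a+b}\longrightarrow0 .$$

**Under $H_1$.** For the analysis, give label $0$ to the marked indices that received no label in step 1. This has probability $(1-Lp)\theta=p$. So the labels are independent, and each of $0,\dots,L$ has probability $p$.

Given the labels, the entries of $\mathcal T$ are independent. They equal $1$ on the $L+1$ boxes and are uniform signs elsewhere. Thus $\mathcal T=\mathcal X+\mathcal Z$, with $\mathcal X\in\mathcal M_n$ and independent centered noise bounded by $1$.

The joint law of $\mathcal T$ and the labels is invariant under permutations of $\{0,\dots,L\}$. The expected squared error on the mode-1 slices with label $0$ is therefore at most
$$\frac{n^{2-\gamma}}{L+1}\le\theta n^{2-4\eta}.$$

With probability tending to one, this error is at most $\theta n^{2-3\eta}$, and the three sets $J_1,J_2,J_3$ of indices with label $0$ have sizes between $h/2$ and $2h$. On this event, some slice $i\in J_1$ has squared error at most $4n^{1-3\eta}$. This is $o(h^2)$, because $h^2\ge n^{1-2\eta}/4$.

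After rounding, that slice differs from the indicator of $J_2\times J_3$ in $o(h^2)$ entries. A misclassified row or column contains at least $h/4$ of these errors. Hence $J_i'$ and $K_i'$ differ from $J_2$ and $J_3$ in $o(h)$ elements. The average of $\mathcal Y$ on $\{i\}\times J_i'\times K_i'$ is then $1-o(1)$, and the test declares $H_1$.

Both error probabilities tend to zero, which contradicts HPC. $\square$
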